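# A Short Proof of the Equivalence Theorem for Computational Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironov, Pandey, Reingold, and Vadhan showed that two computational forms of differential privacy, one based on indistinguishability (IND-CDP) and one on pairwise simulation (SIM$_{\forall\exists}$-CDP), are equivalent. Their proof applies two dense model theorems in succession, each resting on the min-max theorem, a threshold lemma, and a sampling lemma. We replace the whole argument with one elementary construction. We reweight one of the two output distributions by an exponential clipped from above and below, and show that the construction terminates by estimating a single potential function in two ways.

The proof is self-contained and recovers both dense model theorems. It also removes the restriction on the privacy parameter from the implication IND-CDP $\Rightarrow$ SIM$_{\forall\exists}$-CDP.

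## 1 Introduction

A person who contributes a record to a database would like the published statistics to depend very little on that decision. Differential privacy [1] guarantees this by requiring that one record change the probability of any event by a factor of at most $e^\epsilon$. When the statistics are computed with cryptographic tools, it is reasonable to ask for such a guarantee only against efficient observers.

Mironov et al. [2] formalized this relaxation in several ways. Under IND-CDP, the inequality of differential privacy must hold, up to a negligible error, for events that can be recognized efficiently. Under SIM$_{\forall\exists}$-CDP, the outputs on any two adjacent databases must be computationally indistinguishable from two distributions that satisfy the inequality for *all* events. The main theorem of [2], Theorem 3 there, says that the first notion implies the second when $\epsilon=O(\log\kappa)$, where $\kappa$ is the security parameter. The converse is easy. It matters that the simulator may depend on the pair: under cryptographic assumptions, the work of Ghazi et al. [3] rules out a single simulator for all databases.

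**The original argument.** Let $X$ and $Y$ be the output distributions on adjacent databases. In the terminology of Reingold et al. [4], each is *pseudodense* in the other, and the goal is an indistinguishable pair in which each is *dense* in the other. The proof in [2] has three stages.

1. The dense model theorem of [4] replaces $X$ with a distribution $M$ that is dense in $Y$.
2. A hybrid argument shows that $Y$ is pseudodense in $M$. It multiplies the error by $e^\epsilon$, which is why $\epsilon$ must be logarithmic.
3. A second dense model theorem replaces $Y$ with a distribution $N$ such that $M$ and $N$ are dense in each other. Its proof uses the min-max theorem, an extremal distribution, a lemma producing a robust threshold, and a sampling lemma. It also needs true density in one direction, which the first stage supplies.

**Our argument.** We leave $Y$ alone and enforce both density constraints at once (Figure 1). The model for $X$ is
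$$\Pr[M=x]=\Pr[Y=x]\cdot w(g(x)),$$
where $w(t)$ is $e^t$ clipped to the interval $[e^{-\epsilon},e^\epsilon]$. Thus $M$ and $Y$ are dense in each other by definition. We start from $g=0$. As long as some test distinguishes $X$ from $M$ with advantage above $3\delta$, we add $\delta$ times that test to $g$ and renormalize.

Each round raises a certain potential by more than $2\delta^2$. Pseudodensity with error $\delta$ bounds the potential after $k$ rounds by $1+\epsilon+k\delta^2$. Hence there are fewer than $(1+\epsilon)/\delta^2$ rounds. The analysis needs only one-variable calculus. It uses no duality theorem, concentration inequality, regularity lemma, or regret bound.

$$\begin{array}{rl}
\text{Proof in [2]:}&(X,Y)\ \xrightarrow{\text{first dense model theorem, hybrid}}\ (M,Y)\ \xrightarrow{\text{second dense model theorem}}\ (M,N)\\[6pt]
\text{This proof:}&(X,Y)\ \xrightarrow{\text{clipped reweighting}}\ (M,Y)
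\end{array}$$

**Fig. 1.** Two routes from a mutually pseudodense pair to a mutually dense one.

**Dense models and boosting.** Dense model theorems originate with Green, Tao, and Ziegler [5, 6], and proofs by duality were found by Reingold et al. [4] and Gowers [7]. Trevisan et al. [8] gave a constructive version. The closest work to ours in method is that of Zhang [9], who used the Bregman-projection booster of Barak et al. [10] to obtain the optimal number of tests. Other proofs proceed through a uniform min-max theorem [11], an approximate min-max theorem [12], or multicalibration [13]. To our knowledge these all concern one-sided density, and so address only the first of the three stages above. We know of no earlier proof of the equivalence other than that of [2].

Our ingredients have precedents. Weighting points by a clipped function of a sum of tests goes back to Impagliazzo's hard-core lemma [14], and Holenstein [15] combined this with a moving shift. Capped exponential weights, with their antiderivative as a potential, come from MadaBoost [16] (see also [17]). Without clipping, our potential is the variational lower bound on relative entropy used by Nguyen et al. [18]. Integration over thresholds appears in [4]. What we add is the observation that clipping at $e^{\epsilon}$ and $e^{-\epsilon}$ lets the two pseudodensity inequalities bound the two tails of this potential directly, so that nothing else is needed.

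## 2 Definitions

We first fix terminology for distributions, following [2, 4], and then use it to state the two notions of privacy.

**Distributions and tests.** Let $X$ and $Y$ be distributions on a finite set $\mathcal R$, and let $\mathcal A$ be a family of possibly randomized predicates $\mathcal R\to\{0,1\}$. Then $X$ is

- *$e^\epsilon$-dense* in $Y$ if $\Pr[X=x]\le e^\epsilon\Pr[Y=x]$ for all $x\in\mathcal R$;
- *$(e^\epsilon,\delta)$-pseudodense* in $Y$ with respect to $\mathcal A$ if $\Pr[A(X)=1]\le e^\epsilon\Pr[A(Y)=1]+\delta$ for all $A\in\mathcal A$;
- *$\delta$-indistinguishable* from $Y$ with respect to $\mathcal A$ if $|\Pr[A(X)=1]-\Pr[A(Y)=1]|\le\delta$ for all $A\in\mathcal A$.

A relation holds *mutually* if it holds in both directions. Let $\bar{\mathcal A}=\{1-A:A\in\mathcal A\}$. We write $\mathcal T_k(\mathcal A)$ for the family of predicates "$h_1(x)+\dots+h_k(x)>t$", where $h_i\in\mathcal A\cup\bar{\mathcal A}$, each summand has its own coins, and $t\ge0$. Rounding $t$ down to an integer does not change such a predicate.

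**Mechanisms.** A mechanism is an ensemble of randomized functions $f_\kappa\colon\mathcal D\to\mathcal R_\kappa$, where $\mathcal D$ is the set of databases and $\mathcal R_\kappa$ consists of strings of length polynomial in $\kappa$. Two databases are *adjacent* if one is obtained from the other by adding a record. The privacy parameter is a sequence $\epsilon_\kappa\ge0$.

**Adversaries.** Adversaries are nonuniform, and $\mathcal C(s)$ denotes the Boolean circuits of size at most $s$. Ensembles $\{X_\kappa\}$ and $\{Y_\kappa\}$ are *computationally indistinguishable* if, for every $c\in\mathbb N$ and all large $\kappa$, the distributions $X_\kappa$ and $Y_\kappa$ are $\kappa^{-c}$-indistinguishable with respect to $\mathcal C(\kappa^c)$.

**Definition 1 (IND-CDP privacy)** *A mechanism $\{f_\kappa\}$ is $\epsilon_\kappa$-IND-CDP if the following holds for every $c\in\mathbb N$ and all large $\kappa$. Whenever $D$ and $D'$ are adjacent and of size at most $\kappa^c$, the distribution $f_\kappa(D)$ is $(e^{\epsilon_\kappa},\kappa^{-c})$-pseudodense in $f_\kappa(D')$ with respect to $\mathcal C(\kappa^c)$.*

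**Definition 2 (SIM$_{\forall\exists}$-CDP privacy)** *A mechanism $\{f_\kappa\}$ is $\epsilon_\kappa$-SIM$_{\forall\exists}$-CDP if every sequence $(D_\kappa,D'_\kappa)$ of adjacent pairs of polynomial size admits distributions $F_\kappa(D_\kappa)$ and $F_\kappa(D'_\kappa)$ on $\mathcal R_\kappa$ that are*

1. *mutually $e^{\epsilon_\kappa}$-dense for every $\kappa$, and*
2. *computationally indistinguishable from $f_\kappa(D_\kappa)$ and $f_\kappa(D'_\kappa)$, respectively.*

These are Definitions 3 and 5 of [2], with circuits in place of machines that take advice. The translation is standard. A universal machine can evaluate a circuit given as advice, and a probabilistic polynomial-time machine with advice is a distribution over polynomial-size circuits. Moreover, a statement that holds for each $c$ and all large $\kappa$ also holds along some sequence $c(\kappa)\to\infty$, which gives a single negligible error bound $\kappa^{-c(\kappa)}$.

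## 3 Equivalence of the two notions

Section 3.1 records the easy direction for completeness. Section 3.2 proves the dense model theorem and derives the main implication from it.

### 3.1 From simulation to indistinguishability

**Theorem 1 (SIM$_{\forall\exists}$-CDP $\Rightarrow$ IND-CDP [2])** *For $\epsilon_\kappa=O(\log\kappa)$, every $\epsilon_\kappa$-SIM$_{\forall\exists}$-CDP mechanism is $\epsilon_\kappa$-IND-CDP.*

*Proof.* Suppose that Definition 1 fails for some $c$, with witnesses $D_\kappa$, $D'_\kappa$, and $A_\kappa\in\mathcal C(\kappa^c)$ for infinitely many $\kappa$. Use a fixed adjacent pair for the other $\kappa$, and apply Definition 2. For some negligible $\nu$,
$$\begin{aligned}
\Pr[A_\kappa(f_\kappa(D_\kappa))=1]&\le\Pr[A_\kappa(F_\kappa(D_\kappa))=1]+\nu(\kappa)\\
&\le e^{\epsilon_\kappa}\Pr[A_\kappa(F_\kappa(D'_\kappa))=1]+\nu(\kappa)\\
&\le e^{\epsilon_\kappa}\Pr[A_\kappa(f_\kappa(D'_\kappa))=1]+(1+e^{\epsilon_\kappa})\nu(\kappa).
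\end{aligned}$$
The last term is eventually smaller than $\kappa^{-c}$, contradicting the choice of witnesses. $\square$

### 3.2 Clipped weights and IND-CDP $\Rightarrow$ SIM$_{\forall\exists}$-CDP

Only Claim II of the next theorem is needed for privacy. We include Claim I, the usual dense model theorem, because the same proof gives it.

**Theorem 2** *Let $\epsilon\ge0$, $\delta>0$, and $k=\lceil(1+\epsilon)/\delta^2\rceil$. Suppose that $X$ is $(e^\epsilon,\delta)$-pseudodense in $Y$ with respect to $\mathcal T_k(\mathcal A)$.*

**Claim I.** *Some distribution $M$ is $e^\epsilon$-dense in $Y$ and $3\delta$-indistinguishable from $X$ with respect to $\mathcal A$.*

**Claim II.** *If $Y$ is also $(e^\epsilon,\delta)$-pseudodense in $X$ with respect to $\mathcal T_k(\mathcal A)$, then this $M$ can be chosen so that $M$ and $Y$ are mutually $e^\epsilon$-dense.*

*Proof.* Put $\alpha=0$ for Claim I and $\alpha=e^{-\epsilon}$ for Claim II. In both cases the hypotheses give
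$$\alpha\Pr[b(Y)=1]-\delta\ \le\ \Pr[b(X)=1]\ \le\ e^\epsilon\Pr[b(Y)=1]+\delta\qquad\text{for all }b\in\mathcal T_k(\mathcal A).\tag{1}$$
Define
$$w(t)=\min\{e^\epsilon,\max\{\alpha,e^t\}\}.$$
This function is continuous and nondecreasing, with $w(0)=1$ and $w(t+\delta)\le e^\delta w(t)$.

**The construction.** We build functions $g_0=0,g_1,g_2,\dots$ on $\mathcal R$ such that the weights $W_i=w(g_i(Y))$ satisfy $\mathbb E[W_i]=1$. Each of them defines a distribution
$$\Pr[M_i=x]=\Pr[Y=x]\cdot\mathbb E[w(g_i(x))].$$
(If the predicates are randomized, each $h_i$ below has its own coins, and all expectations include these coins. Otherwise the expectation in this formula can be dropped.) Since $\alpha\le w\le e^\epsilon$, every $M_i$ has the required density properties.

In round $i$, we stop if $M_{i-1}$ is $3\delta$-indistinguishable from $X$. Otherwise some $h_i\in\mathcal A\cup\bar{\mathcal A}$ satisfies $\Pr[h_i(X)=1]-\Pr[h_i(M_{i-1})=1]>3\delta$, that is,
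$$\mathbb E[h_i(X)]-\mathbb E[W_{i-1}h_i(Y)]>3\delta.\tag{2}$$
We then set
$$g_i=g_{i-1}+\delta h_i-\theta_i,$$
with a constant $\theta_i\in[0,\delta]$ that makes $\mathbb E[W_i]=1$. Such a constant exists by continuity, because $\theta_i=0$ gives $\mathbb E[W_i]\ge1$ and $\theta_i=\delta$ gives $\mathbb E[W_i]\le1$.

Suppose that $k$ rounds are completed without stopping. We obtain a contradiction from the potential
$$\Phi(g)=\mathbb E[g(X)]-\mathbb E\Big[\int_0^{g(Y)}w(t)\,dt\Big].$$

**Each round gains more than $2\delta^2$.** Since $w$ is nondecreasing, $\int_u^v w(t)\,dt\le w(v)(v-u)$ for all real $u$ and $v$, in either order. Together with $\mathbb E[W_i]=1$, this gives
$$\begin{aligned}
\Phi(g_i)-\Phi(g_{i-1})&\ge\mathbb E[\delta h_i(X)-\theta_i]-\mathbb E[W_i\cdot(\delta h_i(Y)-\theta_i)]\\
&=\delta\big(\mathbb E[h_i(X)]-\mathbb E[W_ih_i(Y)]\big).
\end{aligned}$$
From $g_i\le g_{i-1}+\delta$ we get $W_{i-1}\ge e^{-\delta}W_i\ge W_i-\delta W_i$, and so $\mathbb E[W_ih_i(Y)]\le\mathbb E[W_{i-1}h_i(Y)]+\delta$. By (2), the gain exceeds $\delta(3\delta-\delta)$. As $\Phi(g_0)=0$,
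$$\Phi(g_k)>2k\delta^2.\tag{3}$$

**Pseudodensity bounds the total.** Write $g=g_k=\delta(h_1+\dots+h_k)-\theta$, where $\theta=\sum_i\theta_i\in[0,k\delta]$. The values of $g$ lie in $[-\theta,k\delta-\theta]$. Expressing both expectations in $\Phi$ through tail probabilities, we have
$$\begin{aligned}
\Phi(g)={}&\int_0^{k\delta-\theta}\big(\Pr[g(X)>t]-w(t)\Pr[g(Y)>t]\big)\,dt\\
&+\int_{-\theta}^0\big(w(t)\Pr[g(Y)<t]-\Pr[g(X)<t]\big)\,dt.
\end{aligned}$$
The events $g>t$ and $g<t$ are thresholds of $\sum_ih_i$ and $\sum_i(1-h_i)$, respectively, so (1) applies to them.

The first integrand is at most $1$ for $t<\epsilon$. It is at most $\delta$ for $t\ge\epsilon$, where $w(t)=e^\epsilon$. The second integrand is at most $\delta+e^t$, because $w(t)\le\alpha+e^t$. The two intervals have total length $k\delta$, so
$$\Phi(g_k)\ \le\ k\delta^2+\epsilon+\int_{-\infty}^0e^t\,dt\ =\ k\delta^2+\epsilon+1\ \le\ 2k\delta^2.$$
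This contradicts (3). Hence the construction stops, and one of $M_0,\dots,M_{k-1}$ is the desired $M$. $\square$

Theorem 2 contains both claims of [2, Theorem 2]. That theorem has error $4\delta$ and uses $O(\delta^{-2}\log(e^\epsilon/4\delta))$ tests.¹ Its second claim assumes that $Y$ is *dense* in $X$, whereas ours assumes only pseudodensity. This is why one application now suffices, and all that remains is to choose parameters.

**Theorem 3 (IND-CDP $\Rightarrow$ SIM$_{\forall\exists}$-CDP)** *For any sequence $\epsilon_\kappa\ge0$, every $\epsilon_\kappa$-IND-CDP mechanism is $\epsilon_\kappa$-SIM$_{\forall\exists}$-CDP. If $\epsilon_\kappa$ is polynomially bounded, one may take $F_\kappa(D'_\kappa)=f_\kappa(D'_\kappa)$.*

*Proof.* Fix adjacent pairs $(D_\kappa,D'_\kappa)$ of polynomial size, and let $X_\kappa=f_\kappa(D_\kappa)$ and $Y_\kappa=f_\kappa(D'_\kappa)$. Assume first that $\epsilon_\kappa$ is polynomially bounded, which already covers the range treated in [2].

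Call $M$ a *$c$-model at $\kappa$* if $M$ and $Y_\kappa$ are mutually $e^{\epsilon_\kappa}$-dense and $M$ is $\kappa^{-c}$-indistinguishable from $X_\kappa$ with respect to $\mathcal C(\kappa^c)$. The distribution $Y_\kappa$ is always a $0$-model.

Fix $c$, and take $\mathcal A=\mathcal C(\kappa^c)$ and $\delta=\kappa^{-c}/3$ in Theorem 2. Then $k$ is polynomial in $\kappa$, so the predicates in $\mathcal T_k(\mathcal A)$ have polynomial-size circuits. Definition 1, applied to the pair in both orders with a large enough constant exponent, supplies the hypotheses of Claim II for all large $\kappa$. Thus a $c$-model exists at all large $\kappa$.

Let $c(\kappa)$ be the largest integer $c\le\kappa$ for which a $c$-model exists at $\kappa$. Let $F_\kappa(D_\kappa)$ be such a model, and let $F_\kappa(D'_\kappa)=Y_\kappa$. Since $c(\kappa)\to\infty$, both conditions of Definition 2 hold.

For arbitrary $\epsilon_\kappa$, use this argument on those $\kappa$ for which $\epsilon_\kappa\le\kappa+\ln|\mathcal R_\kappa|$, a polynomial bound. At every other $\kappa$, modify each of $X_\kappa$ and $Y_\kappa$ to output a uniform element of $\mathcal R_\kappa$ with probability $e^{-\kappa}$. The change is statistically negligible. All point probabilities now lie in $[e^{-\epsilon_\kappa},1]$, so the two resulting distributions are mutually $e^{\epsilon_\kappa}$-dense. $\square$

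---

¹ Our $k$ is within this bound when $\delta\le1/8$, and also when $\delta<1/4$ and $\epsilon\ge1/4$. In the remaining cases $M=Y$ already has error at most $4\delta$. This is trivial for $\delta\ge1/4$. Otherwise $\epsilon<2\delta$, and pseudodensity for a single test $h\in\mathcal A\cup\bar{\mathcal A}$ gives $\Pr[h(X)=1]-\Pr[h(Y)=1]\le\epsilon+\delta$.

## References

1. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC 2006. 265–284
2. Mironov, I., Pandey, O., Reingold, O., Vadhan, S.: Computational differential privacy. In: CRYPTO 2009. 126–142
3. Ghazi, B., Ilango, R., Kamath, P., Kumar, R., Manurangsi, P.: Towards separating computational and statistical differential privacy. In: FOCS 2023. arXiv:2301.00104
4. Reingold, O., Trevisan, L., Tulsiani, M., Vadhan, S.: Dense subsets of pseudorandom sets. In: FOCS 2008. See also the exposition arXiv:0806.0381
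5. Green, B., Tao, T.: The primes contain arbitrarily long arithmetic progressions. Ann. of Math. **167** (2008) 481–547
6. Tao, T., Ziegler, T.: The primes contain arbitrarily long polynomial progressions. Acta Math. **201** (2008) 213–305
7. Gowers, W.T.: Decompositions, approximate structure, transference, and the Hahn–Banach theorem. Bull. London Math. Soc. **42** (2010) 573–606
8. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: CCC 2009
9. Zhang, J.: On the query complexity for showing dense model. Electronic Colloquium on Computational Complexity (2011)
10. Barak, B., Hardt, M., Kale, S.: The uniform hardcore lemma via approximate Bregman projections. In: SODA 2009
11. Vadhan, S., Zheng, C.J.: A uniform min-max theorem with applications in cryptography. In: CRYPTO 2013. 93–110
12. Skorski, M.: A new approximate min-max theorem with applications in cryptography. arXiv:1506.06633 (2015)
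13. Casacuberta, S., Dwork, C., Vadhan, S.: Complexity-theoretic implications of multicalibration. In: STOC 2024. arXiv:2312.17223
14. Impagliazzo, R.: Hard-core distributions for somewhat hard problems. In: FOCS 1995. 538–545
15. Holenstein, T.: Key agreement from weak bit agreement. In: STOC 2005
16. Domingo, C., Watanabe, O.: MadaBoost: A modification of AdaBoost. In: COLT 2000
17. Kalai, A.T., Kanade, V.: Potential-based agnostic boosting. In: NIPS 2009
18. Nguyen, X., Wainwright, M.J., Jordan, M.I.: Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inform. Theory **56** (2010) 5847–5861
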